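# Sharp Worst-Case Regret of Parametric APUB in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric Average Percentile Upper Bound (APUB) optimization selects a decision from the upper tail of an ensemble of bootstrap-refitted expected costs. We determine how much this can reduce worst-case regret and how many refits the reduction takes. We treat regular models with $q$ parameters and costs that are convex in the decision and smooth in the parameter, in the local limit $N\to\infty$ followed by $q\to\infty$, with growing ensembles. Regret is measured in units of $\sqrt q$ times a known bound on the standard errors of the fitted costs.

Fitted-model optimization has worst-case constant $1$, and so does APUB at any level that does not change with $q$. The best prespecified level gives $1/\sqrt3$. With $B=e^{(\beta+o(1))q}$ refits, the best constant among rules that respect the APUB ordering, including every data-driven choice or mixture of levels, is exactly
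$$\max\{1/2,\ \sqrt{1+2\beta}-\sqrt{2\beta}\}.$$
Subexponential ensembles therefore give these rules no first-order gain, and they reach the unrestricted minimax constant $1/2$ precisely when $\beta\ge9/32$. A level-penalized APUB with a small validation sample attains the trade-off and reports an asymptotically valid cost certificate.

## 1 Introduction

A planner who fits many parameters and then optimizes the fitted cost tends to favor decisions whose costs happen to be underestimated. One remedy is to refit the model repeatedly and judge each decision by its less favorable refits. The planner must then choose how cautious to be and how many refits to compute. Both choices affect the quality of the decision.

APUB implements this remedy by minimizing the average of the worst $1-\gamma$ fraction of refitted costs (Liu et al., 2026). Anonymous (2026) develops it for the parametric bootstrap (PB) and the weighted-likelihood bootstrap (WLB), and reports lower mean regret than fitted-model optimization (FMO) in small samples. The regret bound in that paper's Theorem 1 has leading term $2a_N/(1-\gamma)$, where $a_N$ is a uniform fitting error. This bound increases with $\gamma$, so it cannot show that caution helps.

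We replace it with exact worst-case constants and determine how far any choice of levels can improve them.

**A trade-off between refits and regret.** Write the level as $\gamma=1-e^{-\rho^2q/2}$. Let $s\in[0,1]$ bound the standard error at the optimal decision, relative to the bound for all decisions. In the limit described in the abstract, and with enough refits to resolve this level, APUB has worst-case constant
$$F(s,\rho)=\max\big\{\rho s,\ \sqrt{1+\rho^2s^2}-\rho\big\}.$$
With $e^{\beta q}$ refits and complete freedom to select or combine levels, the best constant is
$$G(s,\beta)=\max\big\{s/2,\ \sqrt{1+2\beta s^2}-\sqrt{2\beta}\big\}.$$
One algorithm attains $G$ for all $s$ simultaneously.

**Consequences and scope.** First, at $s=1$, a prespecified level cannot both improve the constant of FMO and make the reported APUB value a uniformly valid certificate. The first goal requires $\rho<1$ and the second requires $\rho\ge1$.

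Second, the need for exponentially many refits extends to every rule that avoids decisions beaten in all the fits. This includes percentile minimization and adaptive ensemble growth.

Third, the obstacle lies in how the refits are used. If they serve only to measure spread, $B/q\to\infty$ suffices for the optimal constant.

These are worst-case statements, and the hard instances have many nearly optimal decisions. They do not predict regret at a fixed smooth optimum, such as those in the newsvendor experiments of Anonymous (2026).

## 2 Related work

**Regret of pessimistic decisions.** Standard-error penalties give guarantees that depend on precision at the optimum (Maurer & Pontil, 2009). Li et al. (2022) prove rate optimality, up to logarithms, in offline linear problems. Xiao et al. (2021) show that minimax rates do not separate pessimistic from plug-in rules in finite-armed problems. The closest bound is Proposition 1 of Chernozhukov et al. (2026). For linear costs, its leading term in our units is $\rho s+(1-\rho)_+$, which is never below $1$ when $s=1$. By using convexity of the decision set we obtain $F(s,\rho)$. This is strictly smaller for $0<\rho<1$ and $s>0$, and we show that it is exact.

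**Limits of plug-in optimization.** Lam (2021) shows that empirical optimization cannot be improved to first order in smooth problems. Yang & Yuan (2026) derive local minimax regret for a given linear problem. They also bracket its global minimax regret between $1-1/\sqrt2$ and $2$ times the Gaussian width, divided by $\sqrt N$. We maximize over problems, obtain matching constants, and account for the size of the ensemble.

**Ensembles, coverings, and certificates.** The upper average is the support function of a zonoid trimmed region (Koshevoy & Mosler, 1997), and penalized suprema of upper averages are familiar from Kusuoka-type representations (Kusuoka, 2001). The radius $\sqrt{2\log B}$ is classical for Gaussian polytopes; see Bonnet et al. (2019). Our unrestricted lower bound uses soft covering (Wyner, 1975), with the truncation argument used for importance sampling by Chatterjee & Diaconis (2018). Andrews & Chen (2025) give a general theory of certified decisions.

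## 3 Parametric APUB in a local decision problem

### 3.1 Models, costs, and regret

For each $q\ge2$, fix a model $\{P_\theta:\theta\in\Theta\subset\mathbb R^q\}$ and an interior point $\theta_0$. The data $D_N$ are iid from $P_{\theta_N}$, where $\theta_N=\theta_0+\mu/\sqrt N$. Let $\widehat\theta$ be the original fit and let $\widetilde\theta_b$ be conditionally iid refits. Put
$$Z_N=\sqrt N(\widehat\theta-\theta_N),\qquad W_{N,b}=\sqrt N(\widetilde\theta_b-\widehat\theta).$$
We assume:

- **(R1)** The model is locally asymptotically normal at $\theta_0$, in coordinates where the information matrix is $I_q$.
- **(R2)** Along every bounded sequence of $\mu$'s, $Z_N\Rightarrow\mathcal N(0,I_q)$. The conditional law of $W_{N,1}$ tends to $\mathcal N(0,I_q)$ in first Wasserstein distance, in probability. Moreover, $\mathbb E(|Z_N|^2+|W_{N,1}|^2)$ is bounded.

Condition (R2) is a vector form of conditions (9) and (11) of Anonymous (2026), with a moment bound added. Both assumptions hold for PB and WLB in the Gaussian location model.

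An *instance with bound $M$* consists of a vector $\mu$ with $|\mu|\le M$, a compact convex set $\mathcal X$ of any finite dimension, and a measurable expected cost $H$ satisfying:

- **(H1)** $H(\cdot,\theta)$ is convex and continuous for every $\theta\in\Theta$.
- **(H2)** For some $g:\mathcal X\to\mathbb R^q$ with $|g|\le1$, and all $x,\theta$,
$$|H(x,\theta)-H(x,\theta_0)-\langle g(x),\theta-\theta_0\rangle|\le M|\theta-\theta_0|^2.$$

The asymptotic standard error of the fitted cost at $x$ is $|g(x)|/\sqrt N$, so the bound $|g|\le1$ fixes the unit of cost. The map $g$ is continuous, being a uniform limit of difference quotients.

For a minimizer $x^\star$ of $H(\cdot,\theta_N)$, define the scaled regret
$$\Delta(x)=\sqrt N\{H(x,\theta_N)-H(x^\star,\theta_N)\}.$$
A *rule* returns a decision $\widehat x$ from $(\mathcal X,H)$, the data, and auxiliary randomness. Its worst-case constant is
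$$R_q(s)=\frac1{\sqrt q}\ \sup_M\ \limsup_{N\to\infty}\ \sup\ \mathbb E\,\Delta(\widehat x).$$
The inner supremum runs over instances with bound $M$ that have a minimizer with $|g(x^\star)|\le s$. All selections of minimizers are measurable.

### 3.2 Levels and aggregation rules

Let $h_b(x)=H(x,\widetilde\theta_b)$ and $\widehat h(x)=H(x,\widehat\theta)$. We index the level by $k\ge0$ through $\gamma=1-e^{-k^2/2}$. With $B$ refits, the APUB objective is
$$U_k(x)=\max\Big\{\sum_bw_bh_b(x):\ \sum_bw_b=1,\ 0\le w_b\le e^{k^2/2}/B\Big\}.\tag{1}$$
Every $k\ge\sqrt{2\log B}$ gives $\max_bh_b(x)$, so we restrict attention to $k\le\sqrt{2\log B}$. We write $B=\infty$ for the ideal objective, which is the upper average under the full conditional law of the refit.

A rule *using $B$ refits* builds its ensemble from a prespecified positive fraction of the sample, possibly all of it. It may then use all the data in any way. We call the rule:

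- *level-efficient* if it never returns an $x$ for which some $x'$ has $U_k(x')<U_k(x)$ at every level;
- *fit-efficient* if it never returns an $x$ for which some $x'$ has $\widehat h(x')<\widehat h(x)$ and $h_b(x')<h_b(x)$ for every $b$.

Minimizing APUB at any data-dependent level, or minimizing any mixture of levels, is level-efficient. The fit-efficient class is larger. It also contains FMO, percentile minimization, and exact APUB minimization on any adaptively chosen part of the ensemble.

**Algorithm 1: Validated level-penalized APUB**

*Input:* data, ensemble size $B$, error probability $\alpha\in(0,1)$.

1. Compute $B$ refits from the first $n=\lceil(1-q^{-1/3})N\rceil$ observations. Set $K=\min\{\sqrt q,\sqrt{2\log B}\}$.
2. For each $\nu\in\{1/q,2/q,\dots,1\}$, let $x_\nu$ minimize the convex function
$$V_\nu(x)=\max_{0\le k\le K}\Big\{U_k(x)-\frac{\nu k^2}{2\sqrt{qn}}\Big\}.$$
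3. Fit $\widehat\theta'$ to the remaining $m=N-n$ observations.
4. Return the candidate $\widehat x$ with the smallest $H(x_\nu,\widehat\theta')$, together with the certificate
$$C=H(\widehat x,\widehat\theta')+\sqrt{2\log(q/\alpha)/m}.$$

In effect, the penalty assigns a higher level to decisions with larger standard errors.

## 4 Theory: from ensemble size to regret

The upper bounds rest on two facts. A finite ensemble acts approximately as a penalty on $|g(x)|$, and convexity converts such a penalty into a regret bound. All proofs are in Appendix A.

For independent standard normal vectors $W_1,\dots,W_B$, let $p_k(a)$ be the upper average (1) of the numbers $\langle W_b,a\rangle$. For $B=\infty$, let $p_k(a)=\kappa_\gamma|a|$, where $\kappa_\gamma=\phi(\Phi^{-1}(\gamma))/(1-\gamma)$.

**Proposition 1 (Ensemble penalty).** *Let $K\le\sqrt{2\log B}$ and $K\le C_0\sqrt q$. There are nonnegative random variables $\xi$ and $\xi'(a)$ such that, for all $|a|\le1$ and $0\le k\le K$,*
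$$k|a|-\xi\le p_k(a)\le k|a|+\xi'(a).$$
*Both $\mathbb E\xi$ and $\sup_a\mathbb E\xi'(a)$ are $O(\sqrt{\log q}+\sqrt{q/B})$, with constants depending only on $C_0$.*

The lower bound is uniform in $a$. The upper error is small at each direction chosen independently of the ensemble, which is all we need.

**Proposition 2 (Regret under a radial penalty).** *Let $\omega\ge0$ be bounded, continuous, and nondecreasing, and let $Z\sim\mathcal N(0,I_q)$. Define*
$$J(x)=\Delta(x)+\langle Z,g(x)\rangle+\int_0^{|g(x)|}\omega(r)\,dr,$$
$$m_\omega(s)=\max_{0\le r\le1}\Big\{\sqrt{qr^2+s^2\omega(r)^2}-r\omega(r)\Big\}.$$
*If $J(\widehat x)\le\min J+\delta$ and $|g(x^\star)|\le s$, then for every $\eta\in(0,1)$,*
$$\mathbb E\Delta(\widehat x)\le\frac{m_\omega(s)+3}{1-\eta}+\frac{\mathbb E\delta+o(1)}{\eta}.$$
*The $o(1)$ term vanishes as $N\to\infty$, uniformly over instances with a given bound $M$.*

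In the theorems, (R1) and (R2) hold for each $q$, the size $B$ and level $k$ may depend on $q$, and limits are taken as $q\to\infty$.

**Theorem 1 (A prespecified level).** *Suppose $B\to\infty$ or $B=\infty$. Let $k\le\sqrt{2\log B}$ and $k/\sqrt q\to\rho<\infty$. For every $s\in[0,1]$, APUB satisfies*
$$R_q(s)\longrightarrow F(s,\rho)=\max\big\{\rho s,\ \sqrt{1+\rho^2s^2}-\rho\big\}.$$
*If instead $k/\sqrt q\to\infty$ and $s>0$, the limit is infinite. For FMO the limit is $1$.*

The first term is the cost of avoiding a good but uncertain decision. The second is the cost of selecting a bad decision whose cost was underestimated. They balance at $\rho=(1+2s)^{-1/2}$, where $F=s/\sqrt{1+2s}$. Thus for $s>0$ no prespecified level attains $s/2$, even if it is tuned to $s$.

**Corollary 1 (Regret or coverage).** *In Theorem 1, if $\rho<1$, there are instances on which the probability that the reported APUB value covers the true cost of its decision tends to zero, as $N\to\infty$ and then $q\to\infty$. If $\rho\ge1$, then $\lim R_q(1)\ge1$.*

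**Theorem 2 (The trade-off between refits and regret).** *Suppose $B\to\infty$ or $B=\infty$, and $(\log B)/q\to\beta\in[0,\infty]$. Put*
$$G(s,\beta)=\max\big\{s/2,\ \sqrt{1+2\beta s^2}-\sqrt{2\beta}\big\},\qquad G(s,\infty)=s/2.$$
*The following hold for every $s\in[0,1]$.*

- *(a) Every level-efficient rule using $B$ refits has $\liminf R_q(s)\ge G(s,\beta)$. Every rule, level-efficient or not, has $\liminf R_q(s)\ge s/2$.*
- *(b) Algorithm 1 is level-efficient, does not use $s$, and has $R_q(s)\to G(s,\beta)$.*
- *(c) For fixed $q$ and $M$, uniformly over instances, Algorithm 1 satisfies $\mathbb P\{H(\widehat x,\theta_N)\le C\}\ge1-\alpha-o(1)$ as $N\to\infty$. For fixed $\alpha$,*
$$\limsup_N\sqrt N\,\mathbb E|C-H(\widehat x,\theta_N)|=O(q^{1/6}\sqrt{\log q}).$$

By (c), certification adds only a lower-order term to the regret. At $s=1$, Theorems 1 and 2 give three regimes.

| Ensemble exponent | Best level-efficient constant | Attained by |
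|---|---|---|
| $0\le\beta\le1/6$ | $\sqrt{1+2\beta}-\sqrt{2\beta}$ | minimizing the worst refit, or Algorithm 1 |
| $1/6<\beta<9/32$ | $\sqrt{1+2\beta}-\sqrt{2\beta}$ | Algorithm 1, but no prespecified level |
| $\beta\ge9/32$ | $1/2$, optimal among all rules | Algorithm 1, but no prespecified level |

Attaining $s/2$ for all $s$ at once is possible for level-efficient rules precisely when $\beta\ge1/2$.

**Theorem 3 (Other uses of the ensemble).** *Let $B$ be finite and $s\in[0,1]$.*

- *(a) If $(\log B)/q\to\beta<1/2$, every fit-efficient rule using $B$ refits has $\liminf R_q(s)\ge1-\sqrt{2\beta}$.*
- *(b) Suppose $B/q\to\infty$. Run Algorithm 1 with $K=\sqrt q$ and with $U_k$ replaced by*
$$\widehat h(x)+k\sqrt{\pi/2}\ \frac1B\sum_b|h_b(x)-\widehat h(x)|.$$
*Then $R_q(s)\to s/2$.*

The objective in (b) need not be convex. Together, the two parts show that a minimax rule with subexponentially many refits must sometimes return a decision that every fitted model considers inferior to one and the same alternative.

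## 5 Examples

Three families of instances give the regret lower bounds. Their costs are affine in $\theta$, so in the Gaussian location model they are expectations of losses affine in the observation. Let $e$ be the first coordinate vector.

### 5.1 A segment

Take $\mu=0$, $\mathcal X=[0,1]$, $\tau>0$, and
$$H(t,\theta)=\frac{\tau(1-t)}{\sqrt N}+st\langle e,\theta-\theta_0\rangle.$$
The optimum is $t=1$, and $\Delta(t)=\tau(1-t)$. A high level pushes APUB toward the riskless decision $t=0$.

### 5.2 A cone

Take $\mu=0$, $\tau>0$, an angle $\varphi\in(0,\pi/2]$, and
$$\mathcal X=\{(t,w):w\perp e,\ |w|\le t\le1\},$$
$$g(t,w)=\{(1-t)s+t\cos\varphi\}e+w\sin\varphi,$$
$$H((t,w),\theta)=\frac{\tau t}{\sqrt N}+\langle g(t,w),\theta-\theta_0\rangle.$$
Here $|g|\le1$ by convexity. The apex is the unique optimum and has $|g|=s$, while $\Delta(t,w)=\tau t$. The rim offers many directions, and one of them exploits the estimation error. A small ensemble fails to expose this.

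### 5.3 A random code

Given nonzero $\mu_1,\dots,\mu_L\in\mathbb R^q$, put $u_j=\mu_j/|\mu_j|$ and
$$\mathcal X=\operatorname{conv}\{u_1,\dots,u_L\},\qquad H(x,\theta)=-s\langle x,\theta-\theta_0\rangle.$$
If $\mu=\mu_j$, the regret is $s(|\mu_j|-\langle x,\mu_j\rangle)$. We use slightly more than $2^{q/2}$ Gaussian vectors, too many for the data to identify the true one.

## 6 Conclusion

For convex problems in regular high-dimensional models, APUB can lower the worst-case regret constant of FMO from $1$ to $1/\sqrt3$ at a prespecified level. Penalizing and validating the level lowers it to the optimal $1/2$. Level-efficient rules need exponentially many refits for any such gain, at the rate given exactly by Theorem 2.

We have not determined the exact constant for the larger fit-efficient class. For $\beta<1/2$ it lies between $\max\{s/2,1-\sqrt{2\beta}\}$ and $G(s,\beta)$. Singular models and joint growth of $q$ and $N$ also remain open.

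## A Technical results and proofs

We first reduce the fitted objectives to Gaussian ones and prove the two propositions. We then prove the upper bounds, followed by the lower bounds. "With high probability" means with probability tending to one as $N\to\infty$ and then $q\to\infty$.

### A.1 Gaussian reduction

**Lemma 1.** *Fix $q$, $B$, $M$, a finite $K$, and any sequence of instances with bound $M$. On an enlarged probability space there are, for each $N$, independent standard normal vectors $Z,W_1,\dots,W_B$ (only $Z$ if $B=\infty$) such that*
$$\zeta_N=\sup_{x,\ k\le K}\Big|\sqrt N\{U_k(x)-H(x^\star,\theta_N)\}-\Delta(x)-\langle Z,g(x)\rangle-p_k(g(x))\Big|$$
*satisfies $\mathbb E\zeta_N\to0$. The same holds for $\widehat h$ with $p_k$ replaced by zero. For finite $B$, it also holds for each $h_b$ with $p_k(g)$ replaced by $\langle W_b,g\rangle$.*

*Proof.* By (H2), uniformly in $x$,
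$$\Big|\sqrt N\{h_b(x)-H(x,\theta_N)\}-\langle g(x),Z_N+W_{N,b}\rangle\Big|\le\frac{M\big(|\mu+Z_N+W_{N,b}|^2+|\mu|^2\big)}{\sqrt N}.$$
The right side tends to zero in mean. The same expansion holds for $\widehat h$ without $W_{N,b}$.

For finite $B$, (R2) and conditional independence give joint convergence of $(Z_N,W_{N,1},\dots,W_{N,B})$ to independent standard normal vectors. Bounded second moments upgrade this to convergence in first Wasserstein distance. Choose couplings whose mean distances tend to zero. The claim follows because (1) is translation equivariant and $1$-Lipschitz in the maximum norm.

For $B=\infty$, couple $Z_N$ alone. The formula $\inf_t\{t+\mathbb E(Y-t)_+/(1-\gamma)\}$ shows that the upper average is $e^{K^2/2}$-Lipschitz in first Wasserstein distance. The distance in (R2) tends to zero in probability and is bounded in $L^2$, so it also tends to zero in mean. ∎

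Since the sequence of instances is arbitrary, the convergence is uniform over instances.

### A.2 Proof of Proposition 1

We use the bound
$$1-\Phi(y)\ge\phi(y+1)\ge e^{-(y+2)^2/2},\qquad y\ge0.\tag{2}$$
For $B=\infty$, (2) and $\kappa_\gamma\ge\max\{0,\Phi^{-1}(\gamma)\}$ give $\kappa_\gamma\ge k-2$. Jensen's inequality gives $e^{\lambda\kappa_\gamma}\le e^{k^2/2+\lambda^2/2}$ for all $\lambda>0$, so $\kappa_\gamma\le k$. Now let $B$ be finite. By homogeneity it suffices to consider unit vectors $u$.

**Step 1: the upper bound.** Let $c=(1-1/q)/2$ and $S=B^{-1}\sum_be^{c\langle W_b,u\rangle^2}$. Then $S\ge1$ and $\mathbb ES=\sqrt q$. Jensen's inequality with the weights in (1) gives $e^{cp_k(u)^2}\le e^{k^2/2}S$. Hence, simultaneously for all $k$,
$$p_k(u)\le(1-1/q)^{-1/2}\big(k+\sqrt{2\log S}\big).$$
Since $\mathbb E\sqrt{2\log S}\le\sqrt{\log q}$, this supplies $\xi'$.

**Step 2: a Lipschitz constant.** For $k\le K$, the sublinear function $p_k$ is $\ell$-Lipschitz, where $\ell$ is the upper average of the $|W_b|$ at level $K$. As in Step 1,
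$$e^{\ell^2/4}\le e^{K^2/2}B^{-1}\sum_be^{|W_b|^2/4}.$$
The average on the right has mean $2^{q/2}$. By Markov's inequality, $\ell^2\le2K^2+4q$ except with probability $(\sqrt2/\mathrm e)^q$. On this event $\ell\le C_1\sqrt q$, with $C_1$ depending only on $C_0$.

**Step 3: the lower bound.** Put $D=2\sqrt{\log q}$, and take a $q^{-1/2}$-net of the sphere with at most $(3\sqrt q)^q$ points. Fix a net point $u$ and an integer $j\in[D+2,K]$. By (2), the number of $b$ with $\langle W_b,u\rangle\ge j-D-2$ is binomial with mean at least
$$Be^{-(j-D)^2/2}\ge q^2Be^{-j^2/2}\ge q^2.$$
By Chernoff's bound, this count is at least half its mean except with probability $e^{-q^2/8}$. It is then at least $Be^{-j^2/2}$, so $p_j(u)\ge j-D-2$.

Take a union bound over $u$ and $j$. Using Step 2 and monotonicity in $k$, we obtain an event $E$, whose complement has exponentially small probability, on which
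$$p_k(u)\ge k-D-3-C_1\qquad\text{for all unit }u\text{ and }D+3\le k\le K.$$
In all cases $p_k(u)\ge-|\overline W|$, where $\overline W=B^{-1}\sum_bW_b$ and $\mathbb E|\overline W|\le\sqrt{q/B}$. We may therefore take $\xi=D+3+C_1+|\overline W|+K\mathbf 1_{E^c}$. ∎

### A.3 Proof of Proposition 2

Write $\Omega(a)=\int_0^{|a|}\omega$, which is convex. Put $a=g(\widehat x)$, $a^\star=g(x^\star)$, and
$$x_\eta=(1-\eta)\widehat x+\eta x^\star,\qquad a_\eta=(1-\eta)a+\eta a^\star.$$

**Step 1: move toward the optimum.** For large $N$ and $|y|\le N^{1/8}$, the point $\theta_N+y/\sqrt N$ lies in $\Theta$. By (H2), uniformly in $x$ and $y$,
$$\sqrt N\{H(x,\theta_N+y/\sqrt N)-H(x^\star,\theta_N)\}=\Delta(x)+\langle g(x),y\rangle+O(N^{-1/4}).$$
Apply (H1) at this parameter and maximize over $y$. This gives
$$\Delta(x_\eta)+N^{1/8}|g(x_\eta)-a_\eta|\le(1-\eta)\Delta(\widehat x)+O(N^{-1/4}).$$
The map $a\mapsto\langle Z,a\rangle+\Omega(a)$ is $(|Z|+\sup\omega)$-Lipschitz, and $|g(x_\eta)-a_\eta|\le2$. Therefore
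$$J(x_\eta)\le(1-\eta)\Delta(\widehat x)+\langle Z,a_\eta\rangle+\Omega(a_\eta)+\epsilon_N,$$
where $\epsilon_N=O(N^{-1/4})+2(|Z|+\sup\omega-N^{1/8})_+$ tends to zero in mean.

**Step 2: use near-optimality.** Let $v$ be a subgradient of $\Omega$ at $a_\eta$. From $J(\widehat x)\le J(x_\eta)+\delta$ and $\Omega(a_\eta)-\Omega(a)\le\langle v,a_\eta-a\rangle$, we get
$$\eta\Delta(\widehat x)\le\langle Z+v,a_\eta-a\rangle+\delta+\epsilon_N.$$
Since $a_\eta-a=\eta(a^\star-a_\eta)/(1-\eta)$,
$$\Delta(\widehat x)\le\frac{\langle Z+v,a^\star-a_\eta\rangle}{1-\eta}+\frac{\delta+\epsilon_N}{\eta}.\tag{3}$$

**Step 3: maximize over the position of $a_\eta$.** Write $a_\eta=ru$ with $0\le r\le1$ and $|u|=1$. We may take $v=\omega(r)u$, including when $r=0$. Then
$$\langle Z+v,a^\star-a_\eta\rangle\le\langle Z,a^\star\rangle+|\omega(r)a^\star-rZ|-r\omega(r).$$
Let $Z_\parallel$ be the component of $Z$ along the deterministic vector $a^\star$, or zero if $a^\star=0$. Splitting off this component gives
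$$|\omega(r)a^\star-rZ|\le\sqrt{s^2\omega(r)^2+qr^2}+(|Z|-\sqrt q)_++|Z_\parallel|.$$
The last two terms have total mean at most $\sqrt2+1<3$, and $\mathbb E\langle Z,a^\star\rangle=0$. Substitution in (3) completes the proof. ∎

### A.4 Upper bounds

**Step 1: identify the penalty.** For APUB at level $k$, take $\omega\equiv k$. For $V_\nu$, computed at sample size $n$, take $\omega(r)=\min\{\sqrt q\,r/\nu,K\}$. This choice satisfies
$$\int_0^r\omega=\max_{0\le k\le K}\Big\{kr-\frac{\nu k^2}{2\sqrt q}\Big\}.$$

Let $x^\circ$ minimize the corresponding $J$. It can be chosen as a function of $Z$, so it is independent of the $W_b$. By Lemma 1 and Proposition 1, any minimizer of the implemented objective is a $\delta$-minimizer of $J$ with
$$\delta=\xi+\xi'(g(x^\circ))+2\zeta_N.$$
Thus $\limsup_N\mathbb E\delta=o(\sqrt q)$. Apply Proposition 2 and let $N\to\infty$, then $q\to\infty$, then $\eta\downarrow0$. The limiting constant is at most $\limsup m_\omega(s)/\sqrt q$.

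**Step 2: the upper bound in Theorem 1.** For $\omega\equiv k$, the expression defining $m_\omega$ is convex in $r$. Evaluating it at $0$ and $1$ gives
$$m_\omega(s)=\max\{ks,\ \sqrt{q+k^2s^2}-k\}.$$
This yields $F(s,\rho)$. FMO corresponds to $\omega=0$.

**Step 3: a good candidate in Algorithm 1.** Let $\nu$ be the smallest grid value with $\nu\ge s$. Then $m_\omega(s)\le m_\omega(\nu)$. For $r\le K\nu/\sqrt q$, the expression defining $m_\omega(\nu)$ equals
$$\sqrt q\,(\sqrt2\,r-r^2/\nu)\le\nu\sqrt q/2.$$
On the rest of $[0,1]$ it is convex in $r$. Hence
$$m_\omega(s)\le\max\{\nu\sqrt q/2,\ \sqrt{q+K^2\nu^2}-K\}.$$
After division by $\sqrt q$, the right side tends to $G(s,\min\{\beta,1/2\})$. This equals $G(s,\beta)$, because $\sqrt{1+\rho^2s^2}-\rho$ is nonincreasing in $\rho$ and $\sqrt{1+s^2}-1\le s/2$.

Passing from sample size $n$ to $N$ multiplies the scaled regret by $\sqrt{N/n}$, which tends to $1$ in the iterated limit.

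**Step 4: validation and certification.** Apply Lemma 1 to the held-out fit. Uniformly in $x$,
$$\sqrt m\{H(x,\widehat\theta')-H(x,\theta_N)\}=\langle Z',g(x)\rangle+o_{L^1}(1),$$
where $Z'$ is standard normal and independent of the candidates. The variable $T=\max_\nu|\langle Z',g(x_\nu)\rangle|$ has mean at most $\sqrt{2\log(2q)}$. For every candidate,
$$\Delta(\widehat x)\le\Delta(x_\nu)+2\sqrt{N/m}\,\{T+o_{L^1}(1)\}.$$
Since $N/m\to q^{1/3}$, the added mean is $O(q^{1/6}\sqrt{\log q})=o(\sqrt q)$. This proves the upper bound in Theorem 2(b).

The same expansion bounds $\mathbb E|C-H(\widehat x,\theta_N)|$ as claimed in (c). A union bound over the candidates gives limiting noncoverage at most
$$q\{1-\Phi(\sqrt{2\log(q/\alpha)})\}\le\alpha.$$

Finally, suppose $U_k(x')<U_k(x)$ at every level. Evaluating at a maximizing level for $x'$ gives $V_\nu(x')<V_\nu(x)$. Hence Algorithm 1 is level-efficient.

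**Step 5: Theorem 3(b).** By Lemma 1, the modified objective has the same expansion, with $p_k(a)$ replaced by $k\sqrt{\pi/2}\,B^{-1}\sum_b|\langle W_b,a\rangle|$. Symmetrization and the contraction inequality for $1$-Lipschitz functions vanishing at zero (Ledoux & Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{|a|\le1}\Big|B^{-1}\sum_b|\langle W_b,a\rangle|-\sqrt{2/\pi}\,|a|\Big|\le4\sqrt{q/B}.$$
The replacement for $p_k(a)$ therefore differs from $k|a|$ by $o(\sqrt q)$ in mean, uniformly over $|a|\le1$ and $k\le\sqrt q$. Steps 1, 3, and 4 apply with $K=\sqrt q$ and give the upper bound $s/2$. The matching lower bound is proved in A.6. ∎

### A.5 Lower bounds for ensemble rules

If the ensemble uses only $n\le N$ observations, build the instance with $n$ in place of $N$. This multiplies its scaled regret by $\sqrt{N/n}\ge1$. We may therefore assume $n=N$. Fix $\varepsilon\in(0,1)$ and write $Z=Z_1e+Z_\perp$.

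**Step 1: the segment.** In Theorem 1, suppose $\rho s>0$. Use the segment with $\tau=(1-\varepsilon)\rho s\sqrt q$. Up to a constant and the error $\zeta_N$, the scaled APUB objective is linear in $t$ with slope $s\{Z_1+p_k(e)\}-\tau$.

By Proposition 1, this slope exceeds $\varepsilon\rho s\sqrt q/2$ with high probability. APUB then selects $t\le\varepsilon$, so
$$\liminf R_q(s)\ge(1-\varepsilon)^2\rho s.$$
If $k/\sqrt q\to\infty$, then eventually $p_k\ge p_{\rho\sqrt q}$ for every fixed $\rho$. The same argument makes the limit infinite.

**Step 2: one decision dominates at all levels.** Let $K\le\sqrt{2\log B}$ and $K/\sqrt q\to\rho<\infty$. Suppose that
$$c=\sqrt{1+\rho^2s^2}-\rho>0.$$
Use the cone with $\tau=(1-\varepsilon)c\sqrt q$ and
$$\sin\varphi=\frac1{\sqrt{1+\rho^2s^2}},\qquad\cos\varphi=\frac{\rho s}{\sqrt{1+\rho^2s^2}}.$$
These choices give $\sin\varphi-\rho(1-s\cos\varphi)=c$ and $\rho\sin\varphi<1$. In particular, $|Z_\perp|\ge K\sin\varphi$ with high probability.

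Put $u=-Z_\perp/|Z_\perp|$, $x^\circ=(1,u)$, and $a^\circ=g(x^\circ)$, which is a unit vector. For $k\le K$ and $x=(t,w)$, let
$$J_k(x)=\tau t+\langle Z,g(x)\rangle+k|g(x)|.$$
Using $|g(x)|\ge\langle a^\circ,g(x)\rangle$ and then $\langle u,w\rangle\le t$,
$$J_k(x)\ge\tau t+(Z_1+k\cos\varphi)\{(1-t)s+t\cos\varphi\}+t\sin\varphi\,(k\sin\varphi-|Z_\perp|).$$
The right side is affine in $t$ and equals $J_k(x^\circ)$ at $t=1$. Its value at $t=0$ is $s(Z_1+k\cos\varphi)$. Therefore
$$J_k(x)-J_k(x^\circ)\ge(1-t)\big\{|Z_\perp|\sin\varphi-K(1-s\cos\varphi)-\tau-|Z_1|\big\}.$$
The expression in braces exceeds $\varepsilon c\sqrt q/2$ with high probability.

Lemma 1 and Proposition 1 now give, simultaneously for all $k\le K$ and all $x$ with $t\le1-\varepsilon$,
$$\sqrt N\{U_k(x)-U_k(x^\circ)\}\ge\varepsilon^2c\sqrt q/2-\xi-\xi'(a^\circ)-2\zeta_N.$$
The vector $a^\circ$ depends only on $Z$, so the right side is positive with high probability. Any rule that avoids decisions beaten at all levels $k\le K$ must then choose $t>1-\varepsilon$. Its constant satisfies
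$$\liminf R_q(s)\ge(1-\varepsilon)^2c.$$

Let $\varepsilon\downarrow0$. Taking $K=k$ and combining with Step 1 completes Theorem 1. For FMO, take $K=0$ and use the expansion of $\widehat h$.

Taking $K=\sqrt{2\log B}$ covers all levels and gives the term $\sqrt{1+2\beta s^2}-\sqrt{2\beta}$ in Theorem 2(a). This term needs no proof when it is nonpositive or when $\beta=\infty$.

**Step 3: Theorem 3(a).** Use the cone with $s=0$, $\varphi=\pi/2$, and $\tau=(1-\varepsilon)(1-\sqrt{2\beta})\sqrt q$. This instance is admissible for every value of $s$ in $R_q(s)$.

For $x=(t,w)$ with $t<1$, the point $x'=(1,w+(1-t)u)$ is feasible. Since the cost is affine,
$$\frac{\sqrt N\{h_b(x')-h_b(x)\}}{1-t}=\tau+\langle u,Z_N+W_{N,b}\rangle=\tau-|Z_\perp|+\langle u,W_b\rangle+o_{L^1}(1).$$
The same identity holds for $\widehat h$ without $W_b$. A Gaussian union bound gives
$$\max_b\langle u,W_b\rangle\le\sqrt{2\log B}+q^{1/4}$$
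with high probability. All these differences are then negative, so a fit-efficient rule must choose $t=1$ and incur regret $\tau$. Let $\varepsilon\downarrow0$.

**Step 4: Corollary 1.** Let $\mathcal X$ be the unit ball, $H(x,\theta)=\langle x,\theta-\theta_0\rangle$, and $\mu=0$. Every true cost is zero. Evaluating the objective at $-Z/|Z|$ gives
$$\sqrt N\min_xU_k(x)\le-|Z|+k+\xi'(-Z/|Z|)+\zeta_N.$$
When $\rho<1$, this is negative with high probability. When $\rho\ge1$, we have $F(1,\rho)\ge1$. ∎

### A.6 The lower bound for all rules

It remains to prove $\liminf R_q(s)\ge s/2$. Regret in the random code is proportional to $s$, so take $s=1$. Set
$$A=2^{q/2}e^{q^{2/3}},\qquad L=\lceil qA\rceil.$$
Draw $\mu_1,\dots,\mu_L$ independently from $\mathcal N(0,I_q)$, and draw an index $I$ uniformly. Consider first the Gaussian experiment in which the rule observes the code and $Y=\mu_I+Z$.

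Let $\overline\mu=\mathbb E[\mu_I\mid Y,\mu_1,\dots,\mu_L]$. The Bayes regret, averaged over codes, is
$$\mathbb E|\mu_I|-\mathbb E\max_{x\in\mathcal X}\langle x,\overline\mu\rangle\ \ge\ \mathbb E|\mu_I|-\tfrac12\mathbb E\max_j\langle u_j,Y\rangle-\mathbb E|\overline\mu-Y/2|.\tag{4}$$

**Step 1: the posterior mean is close to $Y/2$.** The density ratio of $\mathcal N(\mu,I_q)$ to $\mathcal N(0,2I_q)$ is
$$\Lambda(\mu,y)=2^{q/2}\exp\{|y|^2/4-|y-\mu|^2/2\}.$$
Let $\mathbb P_0$ make $Y\sim\mathcal N(0,2I_q)$ independent of the code. The actual law of the code and $Y$ has density $L^{-1}\sum_j\Lambda(\mu_j,Y)$ with respect to $\mathbb P_0$. Consequently,
$$\mathbb E|\overline\mu-Y/2|=\mathbb E_0\Big|L^{-1}\sum_jX_j\Big|,\qquad X_j=\Lambda(\mu_j,Y)(\mu_j-Y/2).$$
Given $Y$, the $X_j$ are iid under $\mathbb P_0$. They have mean zero, because $Y/2$ is the posterior mean under a standard normal prior.

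Split each $X_j$ according to whether $\Lambda(\mu_j,Y)\le A$, and center both parts given $Y$. Bound the average of the first parts by its second moment, and that of the second parts by the triangle inequality. Changing measure back, and using $\mathbb E|\mu_I-Y/2|^2=q/2$ with Cauchy–Schwarz, gives
$$\mathbb E|\overline\mu-Y/2|\le\sqrt{q/2}\,\Big\{\sqrt{A/L}+2\,\mathbb P\big(\Lambda(\mu_I,Y)>A\big)^{1/2}\Big\}.$$
Now
$$\log\Lambda(\mu_I,Y)=\tfrac q2\log2+|Y|^2/4-|Z|^2/2$$
has mean $\frac q2\log2$ and variance at most $2q$. By Chebyshev's inequality, the probability above is at most $2q^{-1/3}$. Hence $\mathbb E|\overline\mu-Y/2|=o(\sqrt q)$.

**Step 2: no codeword aligns too well with $Y$.** For $u$ uniform on the sphere and $0\le c<1$,
$$\mathbb P(\langle u,e\rangle\ge c)\le(1-c^2)^{(q-1)/2}.$$
Indeed, $1-\langle u,e\rangle^2$ has law $\mathrm{Beta}(\frac{q-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{q-1}2,1)$.

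The $u_j$ with $j\ne I$ are independent of $Y$, and $L(1-c^2)^{(q-1)/2}\to0$ for each $c>1/\sqrt2$. Also $|Y|/\sqrt q\to\sqrt2$ and $\langle u_I,Y\rangle/\sqrt q\to1$ in probability. Thus
$$\max_j\langle u_j,Y\rangle/\sqrt q\le1+o_{\mathbb P}(1).$$
The left side is bounded in absolute value by $|Y|/\sqrt q$, which is bounded in $L^2$. The inequality therefore also holds in mean.

Since $\mathbb E|\mu_I|\sim\sqrt q$, expression (4) is at least $(1/2-o(1))\sqrt q$. Fix a code whose Bayes regret is at least this average, and take $M\ge\max_j|\mu_j|$.

**Step 3: return to the original model.** Let $\Delta_j(x)=|\mu_j|-\langle x,\mu_j\rangle\ge0$. Let $\Lambda_{N,j}$ be the density of the absolutely continuous part of $P^N_{\theta_0+\mu_j/\sqrt N}$ with respect to $P^N_{\theta_0}$. For any rule,
$$\max_j\mathbb E_j\Delta_j(\widehat x)\ \ge\ \mathbb E_{\theta_0}\min_{x\in\mathcal X}\frac1L\sum_j\Lambda_{N,j}\Delta_j(x).$$
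By (R1), the $\Lambda_{N,j}$ converge jointly in law to the likelihood ratios of the Gaussian experiment. The minimum is a continuous nonnegative function of them. By Fatou's lemma, the lower limit of the right side is at least the Gaussian Bayes regret of the chosen code.

This proves $\liminf R_q(s)\ge s/2$ for every rule, and completes the proofs of Theorems 2 and 3. ∎
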